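# Sparsity in Place of Invertibility: Identification and Minimax Estimation of Large Gaussian VARMA Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gaussian Vector AutoRegressive Moving Average (VARMA) process can be generated by many different impulse responses, only one of which is invertible. Methods for large VARMAs assume that this one is the truth. The usual ways to drop the assumption need non-Gaussian shocks, external instruments, or fewer shocks than series. We show that sparsity, with an unknown zero pattern, can replace it. If each of the $d$ equations has at most $d-2$ coefficients, then for almost every parameter value the sparsest VARMA matching the autocovariances has the true impulse responses, wherever its moving average roots lie. We then determine how much data this requires. With $s$ coefficients per equation, $T\le d$ observations, and any well-conditioned shock covariance under a random perturbation of size $\sigma$, the minimax squared error is $\min\{1,sd/(\sigma^4T^2)\}$ up to logarithms. Non-invertible Gaussian models can therefore be estimated from about $\sqrt d$ observations, and not from fewer. For models of bounded degree, a polynomial-time estimator reaches this threshold.

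## 1 Introduction

A main use of multivariate time series models is to trace how a shock to one series spreads to the others. In a $\mathrm{VARMA}_d(p,q)$ model, a stationary $d$-dimensional series satisfies
$$y_t=\sum_{\ell=1}^p\Phi_\ell y_{t-\ell}+\sum_{m=1}^q\Theta_m a_{t-m}+a_t,\qquad a_t\overset{iid}{\sim}N(0,\Sigma).$$
Write $\Phi(z)=I-\sum_\ell\Phi_\ell z^\ell$ and $\Theta(z)=I+\sum_m\Theta_mz^m$. The impulse responses are the Taylor coefficients $\Psi_h$ of $\Psi=\Phi^{-1}\Theta$. The model is *stable* if $\det\Phi$ has no root in the closed unit disk, and *invertible* if $\det\Theta$ has none.

There are two identification problems. First, many pairs $(\Phi,\Theta)$ give the same $\Psi$. Wilms, Basu, Bien and Matteson [1] resolve this by parsimony: they select the pair with the smallest penalty and estimate it in high dimensions. Second, many functions $\Psi$ give the same distribution of the data. This problem is more serious, because it changes the shocks and their effects. In [1], as in later work on large VARMAs [2, 3], it is removed by imposing invertibility. That assumption fails in standard economic models, for example when agents receive news about future policy [4, 5, 6].

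Three remedies are well established. Independent non-Gaussian shocks identify $\Psi$ [7, 8, 9], with estimation theory for fixed $d$. Systems with fewer shocks than series are generically invertible [10, 11]. External instruments identify relative responses to the instrumented shock [12]. Related work on networks assumes that each series has its own independent noise [13]. None of these covers the Gaussian model above with an unrestricted $\Sigma$.

We show that the parsimony principle of [1] also solves the second problem.

**I. Identification without invertibility.** The sparsest VARMA with given autocovariances generically has the true $\Psi$ and $\Sigma$ (Theorem 2.1). Neither the zero pattern nor the orders need be known. The only requirement is at most $d-2$ coefficients per equation, and the result fails with $d$.

**II. The minimax rate.** The squared error per series is of order $sd/(\sigma^4T^2)$ up to logarithms (Theorem 4.1). The upper bound is uniform over coefficient values. It needs no coprimeness, no separation of roots and no restricted eigenvalue condition on lagged variables.

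**III. Estimation in polynomial time.** For models of bounded degree, thresholding followed by convex optimization is consistent once $T\gg\sqrt d\log^4d$ (Theorem 4.2). No estimator is uniformly consistent when $T=O(\sqrt d)$.

## 2 Identification of the Non-Invertible VARMA

### 2.1 Identification Problem

For a rational matrix function, put $A^\sim(z)=A(1/z)^\top$. The autocovariances $\Gamma(h)=\mathbb E\,y_{t+h}y_t^\top$ are the Fourier coefficients of $f=\Psi\Sigma\Psi^\sim$. Define
$$\mathcal E(f)=\{(\Phi',\Theta',\Sigma'):\ \Psi'=\Phi'^{-1}\Theta'\text{ has no pole in }|z|\le1,\ \ \Psi'\Sigma'\Psi'^\sim=f\}.$$
Here $\Phi',\Theta'$ are real matrix polynomials of any degree with constant term $I$, and $\Sigma'$ is positive definite. Primes always denote a competing model.

Members of $\mathcal E(f)$ arise, for example, by flipping roots [4]. Suppose $\Theta(\lambda)v=0$ with $\lambda$ and $v\neq0$ real. Let $\Omega=\Sigma^{-1}$ and $P=vv^\top\Omega/(v^\top\Omega v)$. Then
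$$\Theta'(z)=\Theta(z)\Big(I-P+\frac{1-\lambda z}{1-z/\lambda}P\Big),\qquad \Sigma'=\Sigma+(\lambda^{-2}-1)P\Sigma \tag{2.1}$$
gives the same $f$. One can flip exponentially many sets of roots, and one can also insert continuous families of new all-pass factors.

### 2.2 Sparse Identification

Let $\mathcal{SE}(f)$ consist of the members of $\mathcal E(f)$ with the fewest nonzero entries in $\Phi'_1,\Phi_2',\dots,\Theta'_1,\Theta_2',\dots$.

**Theorem 2.1 (Identification).** *Fix $p$, $q$ and any zero pattern that leaves at most $d-2$ free coefficients in each equation. For Lebesgue-almost every value of the free coefficients and of $\Sigma$ with $\Phi$ stable, every member of $\mathcal{SE}(f)$ has $\Psi'=\Psi$ and $\Sigma'=\Sigma$.*

The proof is in Appendix A. The single flip (2.1) destroys sparsity because the row vector $v^\top\Omega$ is dense. The difficulty is to rule out cancellation among many flips, new factors and changes of $\Phi$.

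It follows that such a model is invertible exactly when its invertible representation can be chosen sparsest. Once $\Psi$ is known, the convex rule of [1] selects one pair $(\Phi,\Theta)$.

**Remark 2.1 (Sharpness).** Let $\Phi=I$ and $\Theta=I+ze_1\theta^\top$, so one equation has $d$ coefficients. Then (2.1) with $v=e_1$ gives a different $\Psi$ with the same zero pattern. So $d-2$ cannot be replaced by $d$. An exceptional set is also unavoidable: if $\Theta$ and $\Sigma$ are diagonal, each series can be flipped separately.

## 3 Estimation of the Non-Invertible VARMA

*Notation.* We write $\|A\|$ for the operator norm. For $d\times d$ matrices, let $\langle A,B\rangle=\operatorname{tr}(AB^*)/d$ and $|A|=\|A\|_F/\sqrt d$. The symbol $\int$ is the average over the unit circle. For functions on the circle, $\langle g,g'\rangle_2=\int\langle g,g'\rangle$, $\|g\|_2^2=\int|g|^2$ and $\|g\|_\infty=\sup\|g(z)\|$. Our loss is
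$$\|\Psi'-\Psi\|_2^2=\frac1d\sum_h\|\Psi'_h-\Psi_h\|_F^2 .$$
The operator $\mathcal Cg=g-\int g$ centers a function, and $\mathcal P_-$ keeps the negative powers of its Fourier series. Constants $c,C>0$ depend only on $p$, $q$ and the number $K$ below. Throughout, $d$ exceeds such a constant.

### 3.1 The Model Class

Fix $p,q\ge1$ and $K\ge4$. Let $\mathcal M$ be the set of pairs of orders at most $(p,q)$, with at most $sd$ nonzero coefficients in total ($1\le s\le d$), such that

- **(a)** $\|\Phi(z)\|\le K$ and $\|\Phi(z)^{-1}\|\le K$ for $|z|\le1$;
- **(b)** $\|\Theta(z)\|\le K$ and $\|\Theta(z)^{-1}\|\le K$ for $|z|=1$;
- **(c)** $|\Theta(z)|\ge1/K$ for $|z|\le1$.

We also write $\Psi\in\mathcal M$. Condition (b) concerns only the circle, so $\det\Theta$ may have many roots inside it.

Condition (c) weakens "$\Theta(z)$ is nonsingular" to "$\Theta(z)$ is not close to the zero matrix". For invertible models it follows from (b). Some such condition is needed, since $(1+2z)I$ and $(1+z/2)I$ generate the same distributions as $\Sigma$ varies. It parallels the no-common-zero condition of multichannel blind identification [14].

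### 3.2 A Split-Sample Whitening Estimator

Let $n=\lfloor T/3\rfloor$, and let $Y_1,Y_2\in\mathbb R^{d\times n}$ hold the first and last $n$ observations. For $k=1,2$, define
$$\hat f_k(z)=Y_k\,\mathbf T(z)\,Y_k^\top,\qquad \mathbf T(z)_{tt'}=\frac{z^{t-t'}\,\mathbf 1\{|t-t'|\le H\}}{n-|t-t'|}.$$
Put $\mathcal L_{\Psi'}g=\mathcal C(\Psi'^{-1}g\,\Psi'^{-*})$. The Fourier coefficients of $\mathcal L_{\Psi'}f$ are the autocovariances, at nonzero lags, of the shocks implied by $\Psi'$. We estimate $\Psi$ by
$$\hat\Psi\in\operatorname*{argmin}_{\Psi'\in\mathcal M}\hat D(\Psi'),\qquad \hat D(\Psi')=\langle\mathcal L_{\Psi'}\hat f_1,\mathcal L_{\Psi'}\hat f_2\rangle_2 . \tag{3.1}$$
The criterion is real and continuous, and $\mathcal M$ is compact. Using two blocks removes the large bias of a squared norm, as in split-sample instrumental variables [15].

### 3.3 A Polynomial-Time Estimator

Problem (3.1) is not convex, so we also give a two-phase alternative. Let $z,w$ range over the $d$-th roots of unity. Extend functions of $z$ to step functions on the corresponding $d$ arcs. Let $\operatorname{thr}$ set to zero all entries of modulus at most $\lambda_d$.

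**Phase-I: The transfer function up to a phase.** Let $\tilde f(z)$ be $\operatorname{thr}\hat f_1(z)$ with its eigenvalues clipped to $[K^{-5},K^5]$. With the convention $0/0=0$, set
$$\hat M(z,w)=\operatorname{thr}\big(\hat f_1(z)\hat f_2(w)\big)-\tilde f(z)\tilde f(w),\qquad \hat F_w(z)=\frac{\hat M(z,w)}{|\tilde f(z)^{-1/2}\hat M(z,w)|}.$$
Multiplying before thresholding accumulates many small correlations, while thresholding first discards them. The difference estimates a scalar multiple of $\Psi(z)\Psi(w)^*$.

**Phase-II: Recovering the phase.** Over $w$ and scalar step functions $g$ with $|g|\le1$, maximize
$$\operatorname{Re}\Big\langle\int g\hat F_w,\ I\Big\rangle-\Lambda\|\mathcal P_-(g\hat F_w)\|_2 . \tag{3.2}$$
This amounts to $d$ second-order cone programs in $d$ complex variables, and accuracy $1/d$ suffices. Let $\hat A$ be $\int\hat g\hat F_{\hat w}$ with its singular values clipped to $[K^{-5},K^5]$. The estimator is $\tilde\Psi=\hat g\hat F_{\hat w}\hat A^{-1}$. Keeping only the real parts of its Fourier coefficients at lags $h\ge0$ can only reduce its error.

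### 3.4 Choosing Tuning Parameters

We take $H=\lceil C\log d\rceil$, $\lambda_d=\sqrt d\,\log^4d/T$ and $\Lambda=C$, with $C$ sufficiently large. If $T>d$, we use $d$ of the observations.

## 4 Theoretical Properties

We first bound the error of $\hat\Psi$ under a deterministic condition on $\Sigma$, and show that this condition holds for nearly all $\Sigma$. We then give the matching lower bound and the result for $\tilde\Psi$.

### 4.1 Curvature of the Whitening Criterion

Write $D(\Psi',\Psi)=\|\mathcal L_{\Psi'}(\Psi\Sigma\Psi^*)\|_2^2$. We say that $(\Psi,\Sigma)$ has *curvature* $\kappa\in(0,1]$ with *tolerance* $\gamma$ if
$$D(\Psi',\Psi)\ge\kappa\|\Psi'-\Psi\|_2^2-\gamma\qquad\text{for all }\Psi'\in\mathcal M. \tag{4.1}$$

**Proposition 4.1.** *Let $\Psi\in\mathcal M$, let $\Sigma$ have eigenvalues in $[1/(2K),2K]$, and let $\sqrt d\le T\le d$. Under (4.1), with probability at least $1-Cd^{-10}$,*
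$$\|\hat\Psi-\Psi\|_2^2\le C\Big(\frac{sd\log^3d}{\kappa^2T^2}+\frac\gamma\kappa\Big).$$

By Remark 2.1, some covariances must be excluded. We quantify "almost every $\Sigma$" in the manner of smoothed analysis [16]. Let $\Sigma_0$ be any symmetric matrix with eigenvalues in $[1/K,K]$. Let $W=(X+X^\top)/\sqrt{2d}$, where $X$ has independent $N(0,1)$ entries. For $0<\sigma\le1/(6K)$, set
$$\Sigma=\Sigma_0+\sigma W\,\mathbf 1\{\|W\|\le3\}. \tag{4.2}$$
The matrix $W$ is drawn once and is not observed. It changes each entry of $\Sigma_0$ by only about $\sigma/\sqrt d$. The estimator $\hat\Psi$ uses neither $\Sigma_0$, nor $\sigma$, nor the law of $W$.

**Proposition 4.2.** *Under (4.2), with probability at least $1-Ce^{-cd}$, condition (4.1) holds simultaneously for all $\Psi\in\mathcal M$, with $\kappa=c\sigma^2$ and $\gamma=Cs\log d/d$.*

In particular, the coefficients may be chosen adversarially after $\Sigma$ is drawn. The proofs are in Appendices C and D.

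### 4.2 Minimax Estimation Error

**Theorem 4.1 (Minimax Rate).** *There is a constant $\sigma_0>0$ such that, under (4.2), for $\sigma\le\sigma_0$, $4\le s\le d$ and $T\le d$,*
$$c\min\Big\{1,\frac{sd}{\sigma^4T^2}\Big\}\ \le\ \inf_{\check\Psi}\ \sup_{\Psi\in\mathcal M,\ \Sigma_0}\mathbb E\|\check\Psi-\Psi\|_2^2\ \le\ C\min\Big\{1,\frac{sd\log^3d}{\sigma^4T^2}\Big\}.$$
*The infimum is over all estimators, and the expectation is over $W$ and the data.*

The loss is bounded on $\mathcal M$, so the upper bound is trivial for $T<\sqrt d$. Otherwise it follows from Propositions 4.1 and 4.2. The lower bound is proved in Appendix E.

**Remark 4.1 (Many Weak Instruments).** Each shock is slightly correlated with the other $d-1$ shocks at the same date, and with none at other dates. The rest of the panel therefore acts as $d-1$ weak instruments of total strength $\sigma^2T$. The requirement $\sigma^2T\gg\sqrt d$ mirrors the known threshold for many weak instruments [17, 18]. Here the instruments are latent, and are themselves hidden by the unknown non-invertible filter.

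**Remark 4.2 (Shocks and Roots).** Since $\|\hat\Psi^{-1}\Psi-I\|_2\le C\|\hat\Psi-\Psi\|_2$, the two-sided filter that recovers the shocks is estimated at the same rate. By the argument principle, $\det\Theta$ has $\int z\operatorname{tr}(\Psi^{-1}\,d\Psi/dz)$ roots in the disk. Integration by parts shows that this count differs for $\hat\Psi$ by at most $Cd\|\hat\Psi-\Psi\|_2$. So invertibility can be tested consistently against alternatives with order $d$ roots inside the disk.

### 4.3 Consistency in Polynomial Time

**Theorem 4.2.** *Fix $s_0$ and $\sigma$. Assume (a)–(c) and (4.2), and suppose that $\Sigma_0$ and all $\Phi_\ell,\Theta_m$ have at most $s_0$ nonzero entries in each row and column. If $d\to\infty$ and $T/(\sqrt d\log^4d)\to\infty$, then $\|\tilde\Psi-\Psi\|_2\to0$ in probability, uniformly over these models.*

The proof is in Appendix F. With $s=4$, the models in Appendix E satisfy these hypotheses with $s_0=2$. So for $s_0\ge2$ and $\sigma\le\sigma_0$, no estimator is uniformly consistent when $T=O(\sqrt d)$.

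## 5 Conclusion

Sparsity identifies a Gaussian VARMA without invertibility, and about $\sqrt d$ observations are necessary and sufficient to use this fact.

Some questions remain open. The bounds in Theorem 4.1 differ by a factor $\log^3d$. The polynomial-time estimator is proved consistent but not rate-optimal, and it relies on a sparse $\Sigma_0$ and an isotropic $W$. Finally, our results identify the vector $a_t$. Splitting it into orthogonal economic shocks still requires a static restriction, as in any structural VAR.

---

# Supplement

## A Proof of Theorem 2.1 (Sparse Identification)

Let $\beta$ collect the free coefficients. Call a model *generic* if $\beta$ and the $d(d+1)/2$ distinct entries of $\Sigma$ are algebraically independent over $\mathbb Q$. Almost every parameter value is generic, and we prove the theorem for these. Counting transcendence degrees to handle an unknown pattern is an idea borrowed from rigidity theory [19].

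Let $Z$ be the set of roots of $\det\Phi\det\Theta$.

**Lemma A.1.** *In a generic model, $Z\cap Z^{-1}=\emptyset$ and the roots of $\det\Theta$ are simple.*

*Proof.* Write $\det\Phi\det\Theta=\prod_{k\le d(p+q)}(1-\alpha_kz)$, allowing $\alpha_k=0$. The symmetric function $\prod_{k,l}(1-\alpha_k\alpha_l)$ is an integer polynomial in $\beta$. It equals $1$ at $\beta=0$, so it is nonzero at generic $\beta$.

For the second claim, draw an edge $j\to i$ of length $m$ for each free entry $(\Theta_m)_{ij}$. The terms of $\det\Theta$ correspond to families of vertex-disjoint cycles, and the degree of a term is the total length of its family. Take a family of maximal total length and set all other coefficients to zero. Then $\det\Theta=\prod_k(1-c_kz^{m_k})$ with arbitrary $c_k$. For suitable $c_k$ this has the maximal degree and simple roots. So the discriminant is a nonzero integer polynomial in $\beta$. ∎

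**Step 1: A sparsest competitor is generic.** Let $\mathcal T_i$ be the span of the row functions $z^\ell\Psi_{j\cdot}(z)$ for free $(\Phi_\ell)_{ij}$ and $z^me_j^\top$ for free $(\Theta_m)_{ij}$. Put $r=\sum_i\dim\mathcal T_i$.

Row $i$ of $\Phi\Psi=\Theta$ expresses $\Psi_{i\cdot}-e_i^\top$ as a combination of these generators. Using only a basis among them, we obtain a representation of $\Psi$ with at most $r$ nonzero coefficients. So any $(\Phi',\Theta',\Sigma')\in\mathcal{SE}(f)$ has at most $r$. Fix one, and call its nonzero coefficients $\beta'$.

Now differentiate the map $(\beta,\Sigma)\mapsto f$. We have
$$\delta f=\Psi(E\Sigma+\Sigma E^\sim+\delta\Sigma)\Psi^\sim,\qquad E=\Psi^{-1}\delta\Psi=\Theta^{-1}(\delta\Theta-\delta\Phi\,\Psi). \tag{A.1}$$
The rows of $\Theta E$ range independently over the spaces $\mathcal T_i$. The poles of $E$ lie in $Z\cup\{\infty\}$, and those of $E^\sim$ lie in the disjoint set $Z^{-1}\cup\{0\}$. If $\delta f=0$, then $E$ has no poles, so $E\equiv E(0)=0$ and $\delta\Sigma=0$. The differential therefore has rank $r+d(d+1)/2$.

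A rational function is determined by its values at large integers. So we can choose $r+d(d+1)/2$ entries of $f$, at arbitrarily large integers, whose Jacobian has full rank. By the Jacobian criterion and genericity, these numbers are algebraically independent. They also lie in the field $\mathbb Q(\beta',\Sigma')$, which has at most that many generators. Hence the competitor is generic for its own pattern. Lemma A.1 then applies to its root set $Z'$.

**Step 2: The competitor only flips roots of $\det\Theta$.** Let $Q=\Psi'^{-1}\Psi$, $R=Q^{-1}$ and $\Omega'=\Sigma'^{-1}$. Equality of the spectra gives
$$\Omega=Q^\sim\Omega'Q,\qquad Q^\sim=\Omega R\Sigma'. \tag{A.2}$$
Since $R(0)=I$ and $Q^\sim(\infty)=I$, both $R$ and $Q$ are finite at $0$ and $\infty$. If $R$ has no poles, then $R=I$ and the theorem follows. So suppose its poles are $\lambda_1,\dots,\lambda_J$ with $J\ge1$, and put $\alpha_k=1/\lambda_k$.

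By (A.2), $\alpha_k$ is a pole of $Q=\Theta'^{-1}\Phi'\Psi$. Suppose $\lambda_k$ were a pole of $\Psi'$. Then $\lambda_k\in Z'$, so $\alpha_k\notin Z'$, and $\alpha_k$ would be a pole of $\Psi$. This is impossible, because $\lambda_k$ and $\alpha_k$ cannot both lie outside the closed unit disk.

Since $R=\Theta^{-1}\Phi\Psi'$, it follows that $\lambda_k$ is a root of $\det\Theta$. The root is simple, so the pole is simple and its residue has range $\ker\Theta(\lambda_k)=\mathbb Cv_k$. Choose $v_k$ with entries in $\mathbb F$, the algebraic closure of $\mathbb Q(\beta)$ in $\mathbb C$. By (A.2), there are vectors $b_k$ with
$$Q^\sim(z)=I-\sum_k\frac{\Omega v_kb_k^\top}{1-\alpha_kz},\qquad Q(z)=I-\sum_k\frac{b_kv_k^\top\Omega}{1-\alpha_k/z}. \tag{A.3}$$
By Lemma A.1, $Q$ is analytic at $\lambda_k$, so $QR=I$ forces $Q(\lambda_k)v_k=0$. With $V=[v_1\cdots v_J]$ and $B=[b_1\cdots b_J]$, this reads
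$$V=BG,\qquad G_{kl}=\frac{v_k^\top\Omega v_l}{1-\alpha_k\alpha_l}.$$

Fix a vector $x$ with $x^\top v_k\ne0$ for all $k$. If $\Omega$ is replaced by $xx^\top$, then $G$ becomes a diagonally rescaled Cauchy matrix, which is invertible. The distinct entries of the true $\Omega$ are algebraically independent over $\mathbb F$. So the true $G$ is invertible too, and $B=VG^{-1}$.

**Step 3: A rank bound.** Let $S$ be any complex symmetric matrix. By Step 1, there is a derivation $\partial$ on $\mathbb Q(\beta',\Omega')$ with $\partial\beta'=0$ and $\partial\Omega'=S$. In characteristic zero it extends to a derivation of $\mathbb C$. Apply it to rational functions with $\partial z=0$.

Then $\partial\Psi'=0$, so $\partial Q=QE$ with $E=\Theta^{-1}(\partial\Theta-\partial\Phi\,\Psi)$. Derivations annihilate $0$ and $1$. Hence $E(0)=0$, and $\Theta_{i\cdot}E$ lies in the complex span of $\mathcal T_i$. Applying $\partial$ to (A.2) gives
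$$\partial\Omega=Q^\sim SQ+E^\sim\Omega+\Omega E .$$
Comparing principal parts on $Z\cup\{\infty\}$, where $Q$ and $E^\sim$ are analytic, we find
$$E(z)=E_S(z):=\sum_k\frac{\alpha_kz}{1-\alpha_kz}\,v_kb_k^\top S\,Q(\lambda_k). \tag{A.4}$$
So for every $i$, the linear map $S\mapsto\Theta_{i\cdot}E_S$ has rank at most $d-2$.

Regard $B=VG^{-1}$, (A.3) and (A.4) as formulas in a variable $\Omega$. Each $\Theta_{i\cdot}E_S$ is a polynomial in $z$, and the matrix of the map has entries in $\mathbb F[\Omega,1/\det G]$. Its minors of order $d-1$ vanish at a point whose coordinates are algebraically independent over $\mathbb F$, so they vanish identically. The rank bound therefore also holds at $\Omega=xx^\top$.

**Step 4: Contradiction.** Take $\Omega=xx^\top$ and $S=xw^\top+wx^\top$. For every vector $\xi$ with $x^\top\xi=0$, we have $Q(\lambda_k)\xi=\xi$. Hence
$$E_S(z)\xi=(w^\top\xi)\,g(z),\qquad g(z)=\sum_k\frac{\alpha_kz}{1-\alpha_kz}(b_k^\top x)\,v_k .$$
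Since $B^\top x=G^{-1}V^\top x\ne0$ and the $\alpha_k$ are distinct, $g\not\equiv0$. Choose $i$ with $\Theta_{i\cdot}g\not\equiv0$. Then $\Theta_{i\cdot}E_S=0$ forces $w\in\mathbb Cx$, so the rank is at least $d-1$. This contradicts Step 3. ∎

## B Key Technical Ingredients

We use the following standard facts [20, 21, 22]. Here $\xi$ is a standard Gaussian vector and $u\ge1$.

- **(G1)** The variance of a smooth function $\phi(\xi)$ is at most $\mathbb E\|\nabla\phi\|^2$. An $L$-Lipschitz function has variance at most $L^2$, and is within $L\sqrt{2u}$ of its mean with probability at least $1-2e^{-u}$.
- **(G2)** With the same probability, $|\xi^\top A\xi-\operatorname{tr}A|\le C(\sqrt u\|A\|_F+u\|A\|)$.
- **(G3)** A polynomial $\phi$ of degree at most $4$ satisfies $|\phi(\xi)|\le C\log^2d\,(\mathbb E|\phi|^2)^{1/2}$ with probability at least $1-d^{-20}$.
- **(G4)** Centered Gaussian laws with covariances $A,A'\succeq cI$ have total variation distance at most $C\|A-A'\|_F$.
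- **(G5)** $\mathbb P(\|W\|>3)\le2e^{-cd}$, and $\mathbb E\,WAW=\langle A,I\rangle I+A^\top/d$.

**Lemma B.1 (Regularity).** *Assume (a) and (b). Let $\Sigma$ have eigenvalues in $[1/(2K),2K]$, and let $\sqrt d\le T\le d$.*

1. *$\Psi$ is analytic and bounded by $C$ on $|z|\le1+c$. Hence $\|\Psi_h\|+\|\Gamma(h)\|\le C\rho^h$ for $h\ge0$ and a constant $\rho<1$, and $\|\mathbb E\hat f_k-f\|_\infty\le d^{-10}$.*
2. *The covariance of the stacked sample has eigenvalues in $[c,C]$. With probability at least $1-e^{-d}$, both $\|Y_k\|\le C\sqrt d$.*
3. *The law of $(Y_1,Y_2)$ is within $d^{-10}$ in total variation of the product of its marginals.*
4. *There is $\mathcal N\subset\mathcal M$ with $\log|\mathcal N|\le Csd\log d$ that approximates each $\Psi\in\mathcal M$, together with its inverse, to within $d^{-10}$ in $\|\cdot\|_\infty$.*

*Proof.* (1) The coefficients of $\Phi$ and $\Theta$ have norm at most $K$. So $\Phi$ is $C$-Lipschitz on $|z|\le2$, and a Neumann series bounds $\Phi^{-1}$ on a larger disk. Cauchy's estimate gives the decay. Finally, $\mathbb E\hat f_k=\sum_{|h|\le H}\Gamma(h)z^h$.

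(2) The eigenvalues of a block Toeplitz matrix lie between the extreme eigenvalues of its symbol $f$. So $x^\top Y_kx'$ is Gaussian with variance at most $C$ for unit vectors $x,x'$. A union bound over $1/4$-nets of the two spheres bounds $\|Y_k\|$.

(3) The cross-covariance of the blocks has Frobenius norm at most $Cn\sqrt d\rho^n$. Apply (G4).

(4) There are at most $(d^2(p+q)+1)^{sd}$ supports. Cover each by cubes of side $d^{-12}$, and keep one member of $\mathcal M$ from each cube that meets it. ∎

From now on, $u=Csd\log d$ is large enough that $|\mathcal N|^2e^{-u}\le e^{-d}$. Put $r^2=u/(dT)$ and $N_k=\hat f_k-f$.

**Lemma B.2 (Deviation Bound).** *In the setting of Lemma B.1, for a fixed matrix function $B$, with probability at least $1-Ce^{-u}$,*
$$|\langle N_k,B\rangle_2|\le C\big(r\|B\|_2+Hr^2\|B\|_\infty\big).$$

*Proof.* The quantity $\langle\hat f_k,B\rangle_2$ is a quadratic form in the sample. Its $(t,t')$ block is $\overline{B_{t-t'}}/(d(n-|t-t'|))$ for $|t-t'|\le H$, where $B_h$ is a Fourier coefficient. This matrix has Frobenius norm at most $C\|B\|_2/\sqrt{dT}$ and operator norm at most $CH\|B\|_\infty/(dT)$. Apply (G2). The bias is at most $d^{-10}\|B\|_2$. ∎

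The next lemma is the only place where condition (c) is used.

**Lemma B.3 (No Common Zero).** *Under (a)–(c), every scalar $h\in L^2$ satisfies $\|\mathcal P_-h\|_2\le C\|\mathcal P_-(h\Psi)\|_2$.*

*Proof.* Expand $\Theta(z)=\sum_j\theta_j(z)O_j$ in an orthonormal basis of the span of its $q+1$ coefficients. On the disk, $K^{-2}\le\sum_j|\theta_j|^2\le K^2$. Carleson's corona theorem [23] gives analytic functions $\phi_j$ with $\sum_j\phi_j\theta_j=1$, bounded by a constant depending only on $q$ and $K$. Thus
$$h=\sum_j\phi_j\langle\Phi\,h\Psi,O_j\rangle .$$
The analytic part of $h\Psi$ contributes an analytic function to the right side. The remaining part contributes at most $C\|\mathcal P_-(h\Psi)\|_2$ in norm. ∎

## C Proof of Proposition 4.1 (Estimation Error)

By Lemma B.1(3), we may take $Y_1$ and $Y_2$ independent. Let $\varepsilon=Hr\sqrt{d/T}$. Then $r\le\varepsilon$, $Hr^2\le\varepsilon^2$ and $\varepsilon^2\le Csd\log^3d/T^2$.

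Fix $\Psi'\in\mathcal N$ and put $\delta=\|\Psi'-\Psi\|_2$. Let $\mathcal A=\mathcal L_\Psi^*\mathcal L_\Psi$ and $\mathcal A'=\mathcal L_{\Psi'}^*\mathcal L_{\Psi'}$. Since $\mathcal L_\Psi f=0$,
$$\hat D(\Psi')-\hat D(\Psi)-D(\Psi',\Psi)=\langle N_1+N_2,\mathcal A'f\rangle_2+\langle N_1,(\mathcal A'-\mathcal A)N_2\rangle_2 . \tag{C.1}$$

**The linear term.** We have $\|\Psi'^{-1}-\Psi^{-1}\|_2\le C\delta$ and $\mathcal L_{\Psi'}f=(\mathcal L_{\Psi'}-\mathcal L_\Psi)f$. So $\|\mathcal A'f\|_2\le C\delta$, and also $\|\mathcal A'f\|_\infty\le C$. Lemma B.2 bounds this term by $C(\varepsilon\delta+\varepsilon^2)$.

**The bilinear term.** Put $B=(\mathcal A'-\mathcal A)N_2$. On the event $\|Y_2\|\le C\sqrt d$, the bound $\|\mathbf T(z)\|\le CH/T$ gives $\|B\|_\infty\le CHd/T$.

To bound $\|B\|_2$, let $J(z,w)=\Psi(z)^{-*}\Psi(w)^{-1}$, so that
$$(\mathcal Ag)(z)=J(z,z)g(z)J(z,z)^*-\int J(z,w)g(w)J(z,w)^*\,dw .$$
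Define $J'$ in the same way, and let $\Delta=J'-J$. Since $N_2$ is Hermitian,
$$\|J'N_2J'^*-JN_2J^*\|_F\le C\|\Delta N_2\|_F\le C\|\Delta\|_F+\frac{CH\sqrt d}{T}\|\Delta Y_2\|_F .$$
Therefore $\|B\|_2\le C\delta+CH\chi/T$, where
$$\chi^2=\int\|\Delta(z,z)Y_2\|_F^2+\iint\|\Delta(z,w)Y_2\|_F^2 .$$
Here $\chi$ is a $C$-Lipschitz function of $Y_2$, and $\mathbb E\chi^2\le CdT\delta^2$. By (G1), $\chi\le C\sqrt{dT}(\delta+r)$ with probability at least $1-2e^{-u}$. Then $\|B\|_2\le CH\sqrt{d/T}\,(\delta+r)$. Applying Lemma B.2 conditionally on $Y_2$ bounds the bilinear term by $C(\varepsilon\delta+\varepsilon^2)$.

**Conclusion.** By a union bound, (C.1) is at most $C(\varepsilon\delta+\varepsilon^2)$ in absolute value for all $\Psi'\in\mathcal N$. Moving from $\mathcal N$ to $\mathcal M$ changes it by at most $Cd^{-10}(Hd/T)^2\le C\varepsilon^2$. Now take $\Psi'=\hat\Psi$. Since $\hat D(\hat\Psi)\le\hat D(\Psi)$, condition (4.1) gives
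$$\kappa\delta^2\le\gamma+C(\varepsilon\delta+\varepsilon^2).$$
Hence $\delta^2\le C(\varepsilon^2/\kappa^2+\gamma/\kappa)$. ∎

## D Proof of Proposition 4.2 (Curvature)

We work with $\Sigma_0+\sigma W$ and intersect with $\{\|W\|\le3\}$ at the end. Fix $\Psi,\Psi'\in\mathcal M$, and put $Q=\Psi'^{-1}\Psi$ and $\delta=\|\Psi'-\Psi\|_2$. On the circle, the singular values of $Q$ lie in $[K^{-4},K^4]$. Define
$$\eta^2=\iint\min_{|b|=1}|Q(z)-bQ(w)|^2 .$$

**Step 1: The expected criterion controls $\eta$.** By (G5), for matrices $A,B$ of bounded operator norm,
$$\mathbb E\langle AWA^*,BWB^*\rangle=|\langle A,B\rangle|^2+O(1/d).$$
Also $\|\mathcal Cg\|_2^2=\frac12\iint|g(z)-g(w)|^2$. The cross term between $\Sigma_0$ and $W$ has mean zero, so
$$\mathbb ED\ge\frac{\sigma^2}2\iint\Big(|Q(z)|^4+|Q(w)|^4-2|\langle Q(z),Q(w)\rangle|^2\Big)-\frac Cd .$$
Put $m=|Q(z)|^2+|Q(w)|^2$ and $t=|\langle Q(z),Q(w)\rangle|\le m/2$. The integrand is at least $m^2/2-2t^2\ge\frac m2(m-2t)$. Moreover, $m-2t=\min_{|b|=1}|Q(z)-bQ(w)|^2$. Hence $\mathbb ED\ge c\sigma^2\eta^2-C/d$.

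**Step 2: $\eta$ controls $\delta$.** By averaging, there are a value $Q_0=Q(w_0)$ and a measurable function $b$ with $|b|=1$ such that $\|Q-bQ_0\|_2\le\eta$. Then
$$\|\Psi-b\Psi'Q_0\|_2\le C\eta .$$
Both $\Psi$ and $\Psi'$ are analytic in the disk, so $\|\mathcal P_-(b\Psi')\|_2$ and $\|\mathcal P_-(\bar b\Psi)\|_2$ are at most $C\eta$. Lemma B.3 now bounds both the negative and the positive Fourier coefficients of $b$. With $b_0=\int b$, it gives $\|b-b_0\|_2\le C\eta$.

Thus $\|\Psi-b_0\Psi'Q_0\|_2\le C\eta$. The constant Fourier coefficient yields $|I-b_0Q_0|\le C\eta$, and so $\delta\le C\eta$.

**Step 3: Uniformity.** The quantity $\sqrt D=\|\mathcal C(Q(\Sigma_0+\sigma W)Q^*)\|_2$ is a $(C/d)$-Lipschitz function of $X$. By (G1) and Steps 1 and 2, with probability at least $1-2e^{-u}$,
$$\sqrt D\ge\sqrt{\mathbb ED}-C\sqrt u/d\ge c\sigma\delta-C\sqrt{s\log d/d}.$$
Take a union bound over $\mathcal N\times\mathcal N$. On $\{\|W\|\le3\}$, passing to $\mathcal M\times\mathcal M$ costs $Cd^{-10}$. Rearranging and squaring gives (4.1). ∎

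## E Proof of Theorem 4.1 (Lower Bound)

We use Assouad's method on a family of all-pass filters.

**The family.** Let $m=\lfloor s/4\rfloor$ and $J=\lfloor d/(2m)\rfloor$. For a small constant $c_0$, let
$$\mu^2=c_0\min\{1/m,\ d/(\sigma^4T^2)\}.$$
For $U\in\{\pm\mu\}^{m\times m}$, let $P(U)$ be the orthogonal projector onto $\{(x,Ux)\}\subset\mathbb R^{2m}$. Let $P$ be block diagonal with blocks $P(U_1),\dots,P(U_J)$, padded with zeros. Set
$$\Phi=I-\tfrac12zP,\qquad\Theta=I-2zP,\qquad\Sigma_0=I-\tfrac34P .$$
There are at most $8Jm^2\le sd$ nonzero coefficients. Conditions (a)–(c) hold with $K=4$, the last because $\operatorname{rank}P\le d/2$.

We have $\Psi=I+(b-1)P$ with $b=(1-2z)/(1-z/2)$, and $|b|=2$ on the circle. Hence
$$\Psi\Sigma_0\Psi^*=I,\qquad\sum_h\|\Psi_h-\Psi'_h\|_F^2=3\|P-P'\|_F^2 . \tag{E.1}$$

**Lemma E.1.** *If $c_0$ and $\sigma_0$ are small, then two members that differ in one sign give data laws, averaged over $W$, at total variation distance at most $1/2$.*

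*Proof.* The ranges of $P$ and $P'$ share a subspace of codimension one. So there is a plane, invariant under both, on whose orthogonal complement they agree. Also $\|P-P'\|_F=\sqrt2\|(I-P')P\|_F\le3\mu$. The law of $W$ is orthogonally invariant, so we may take this plane to be the first two coordinates. Partition all matrices accordingly.

Let $S=(\Sigma_0)_{22}+\sigma W_{22}$, which is the same under both hypotheses. When $\|W\|\le3$, the last $d-2$ shocks are $\xi_t\sim N(0,S)$. The first two are
$$\sigma W_{12}S^{-1}\xi_t+\eta_t,\qquad\eta_t\sim N(0,V),\qquad V=(\Sigma_0)_{11}+\sigma W_{11}-\sigma^2W_{12}S^{-1}W_{21},$$
with $\eta_t$ independent of $\xi_t$. Regard this as a rule that generates data from $(W_{22},W_{12},V)$ when $\|W_{22}\|\le3$ and $V\succeq I/8$, and returns a dummy value otherwise. It agrees with the model when $\|W\|\le3$.

*Replacing $V$.* Let $\tau=\operatorname{tr}(S^{-1})/d$, and replace $V$ by
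$$\tilde V=(\Sigma_0)_{11}+\sigma W_{11}-\sigma^2\tau I .$$
Given $W_{22}$ and $W_{12}$, this shifts $W_{11}$ by $\sigma(W_{12}S^{-1}W_{21}-\tau I)$. When $\|W_{22}\|\le3$, the shift has expected norm at most $C\sigma/\sqrt d$. The three free entries of $W_{11}$ are independent Gaussians with variance at least $1/d$. So the replacement costs at most $C\sigma$ in total variation.

*Conditioning.* In the modified experiment, condition on $W_{22}$, $W_{11}$ and the whole sequence $(\xi_t)$. Their joint law is the same under both hypotheses, and the last $d-2$ series are the same function of them. Discard the exponentially unlikely event that $\|W_{11}\|>3$ or $\|W_{22}\|>3$. Then $\tilde V\succeq I/8$ under both hypotheses.

Let $\mathbf B=[B_t]_{t\le T}$, with $B_t\in\mathbb R^{2T\times2}$, map the first two shocks to the first two observed series. Integrating over $W_{12}$ and $(\eta_t)$ shows that these $2T$ observations are centered Gaussian. By (E.1), their covariance is
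$$\mathbf C=I+\sigma\sum_tB_tW_{11}B_t^\top+\sigma^2\sum_{t,t'}\Xi_{tt'}B_tB_{t'}^\top,\qquad\Xi_{tt'}=\frac{\xi_t^\top S^{-2}\xi_{t'}}d-\tau\mathbf 1\{t=t'\}.$$
Moreover, $\mathbf C\succeq\sum_tB_t\tilde VB_t^\top\succeq I/8$.

Given $W_{22}$, the $\Xi_{tt'}$ are centered, have variance at most $C/d$, and are uncorrelated across unordered pairs $\{t,t'\}$. We also have $\|\mathbf B\|\le2$, $\|\mathbf B\|_F^2\le CT$ and $\|\mathbf B-\mathbf B'\|_F^2\le C\mu^2T$. Therefore, on the retained event,
$$\mathbb E\|\mathbf C-\mathbf C'\|_F^2\le C\mu^2\,\frac{\sigma^2T+\sigma^4T^2}d\le C\mu^2\,\frac{1+\sigma^4T^2}d\le Cc_0 .$$
By (G4), the total distance is at most $C(e^{-cd}+\sigma+\sqrt{c_0})\le1/2$. ∎

**From testing to estimation.** Draw all signs independently and uniformly. Since $\mathbb E\|U_j\|\le C\mu\sqrt m$, we have $\mathbb P(\|U_j\|>1)\le1/8$ for small $c_0$. The identity
$$[-U'\ \ I]\,\big(P(U)-P(U')\big)\begin{bmatrix}I\\U\end{bmatrix}=U-U'$$
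shows that $\|P(U)-P(U')\|_F\ge\frac12\|U-U'\|_F$ whenever $\|U\|,\|U'\|\le1$.

Given an estimator $\check\Psi$, let $\check U_j$ be the sign matrix of norm at most $1$ whose transfer function is closest to the $j$th diagonal block of $\check\Psi$. Let $\nu_j$ count its wrong signs. If $\|U_j\|\le1$, then (E.1) and the triangle inequality show that this block contributes at least $3\mu^2\nu_j/(4d)$ to the loss.

By Lemma E.1, each sign is wrong with probability at least $1/4$. So $\mathbb E[\nu_j\mathbf 1\{\|U_j\|\le1\}]\ge m^2/8$. Summing over blocks, the average risk is at least $3Jm^2\mu^2/(32d)\ge cm\mu^2$, which is the claimed bound. ∎

## F Proof of Theorem 4.2 (Polynomial-Time Estimator)

We may assume that $T\le d$ and, by Lemma B.1(3), that the blocks are independent given $W$. By hypothesis, $\lambda_d\to0$. All $o(1)$ terms below are uniform in the model and the grid points, on an event of probability tending to one. Define
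$$f_0=\Psi\Sigma_0\Psi^*,\qquad\tau(z,w)=\langle\Psi(w),\Psi(z)\rangle,\qquad M(z,w)=\sigma^2\tau(z,w)\Psi(z)\Psi(w)^* .$$

**Step 1: Entrywise errors.** Condition on $W$. Since $\|\mathbf T(z)\|_F^2\le CH/T$, we have $\mathbb E|x^*N_k(z)x'|^2\le CH/T$ for unit vectors $x,x'$. Conditioning further on $Y_2$,
$$\mathbb E|(N_1(z)N_2(w))_{ij}|^2\le\frac{CH}T\,\mathbb E\|N_2(w)e_j\|^2\le\frac{CdH^2}{T^2}.$$
By (G3), all entries of $\hat f_1(z)-f(z)$ and of $\hat f_1(z)\hat f_2(w)-f(z)f(w)$ are $O(\sqrt d\log^3d/T)=o(\lambda_d)$.

Next, $f=f_0+\sigma\Psi W\Psi^*$ when $\|W\|\le3$. With this formula for $f$, each entry of $f(z)-f_0(z)$ and of $f(z)f(w)-f_0(z)f_0(w)-M(z,w)$ is a polynomial of degree at most $2$ in $X$. Its mean is $O(1/d)$ by (G5), and its variance is $O(1/d)$ by (G1). By (G3), these entries are also $o(\lambda_d)$.

**Step 2: Thresholding.** Let $A$ be $f_0(z)$ or $f_0(z)f_0(w)+M(z,w)$, and let $A^\circ$ be its estimate from Step 1. Truncate $\Psi$ at lag $k$. This shows that $A$ is within $C\rho^k$ in operator norm of a matrix with at most $s_k$ nonzero entries per row, where $s_k$ does not depend on $d$.

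The entrywise error is at most $\lambda_d/2$, so
$$|\operatorname{thr}A^\circ-A|^2\le\frac4d\sum_{i,j}\min\{|A_{ij}|^2,\lambda_d^2\}\le4s_k\lambda_d^2+C\rho^{2k}.$$
Let $d\to\infty$ and then $k\to\infty$. Clipping selects a nearest point of a set containing $f_0(z)$, so it at most doubles the error. Hence $|\tilde f-f_0|+|\hat M-M|=o(1)$.

**Step 3: Normalization.** The matrix $f_0^{-1/2}\Psi\Sigma_0^{1/2}$ is unitary. So wherever $\tau\ne0$,
$$\frac{M(z,w)}{|f_0(z)^{-1/2}M(z,w)|}=\frac{\tau}{|\tau|}\Psi(z)A_w,\qquad A_w=\frac{\Psi(w)^*}{|\Sigma_0^{-1/2}\Psi(w)^*|}.$$
The singular values of $A_w$ lie in $[K^{-5},K^5]$. By Step 2, for each fixed $\eta>0$, $\hat F_w(z)$ is within $o(1)$ of this matrix wherever $|\tau|\ge\eta$. Everywhere, $|\hat F_w|\le C$.

The functions $z\mapsto\overline{\tau(z,w)}$ are analytic and uniformly bounded on $|z|<1+c$, and are at least $K^{-4}$ at $z=w$. By Montel's theorem, any sequence of them has a subsequence converging to a nonzero analytic function. Such a limit has finitely many zeros on the circle. So the measure of $\{z:|\tau(z,w)|<2\eta\}$ tends to zero with $\eta$, uniformly.

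Since $\Psi$ and $\tau$ are Lipschitz, discretization costs $O(1/d)$. We conclude that there are step functions $\phi_w$ with $|\phi_w|=1$ such that
$$\max_w\|\hat F_w-\phi_w\Psi A_w\|_2=o(1).$$

**Step 4: The convex program.** Put $h=g\phi_w$, $h_0=\int h$ and $t_w=\langle A_w,I\rangle$. Up to $o(1)$, the objective (3.2) equals
$$\operatorname{Re}\Big\langle\int h\Psi A_w,I\Big\rangle-\Lambda\|\mathcal P_-(h\Psi A_w)\|_2 . \tag{F.1}$$
We have $\int h\Psi=h_0I+\int(\mathcal P_-h)\Psi$. So the first term of (F.1) is at most $|h_0||t_w|+C\|\mathcal P_-h\|_2$. By Lemma B.3 and the choice of $\Lambda$, (F.1) is at most $|h_0||t_w|$. A suitable constant $h$ of modulus one is feasible and attains $|t_w|$.

The average of $\langle\Psi(w),I\rangle$ over the grid is $1+O(\rho^d)$, so $\max_w|t_w|\ge c$. The maximizer must therefore have $|h_0|=1-o(1)$. Since $|h|\le1$, this gives $\|h-h_0\|_2^2\le1-|h_0|^2=o(1)$.

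With $A=(h_0/|h_0|)A_{\hat w}$, we obtain $\|\hat g\hat F_{\hat w}-\Psi A\|_2=o(1)$. Integrating and clipping gives $|\hat A-A|=o(1)$. Finally, $\|\hat A^{-1}\|\le K^5$ and
$$\tilde\Psi-\Psi=(\hat g\hat F_{\hat w}-\Psi A)\hat A^{-1}+\Psi(A-\hat A)\hat A^{-1},$$
so $\|\tilde\Psi-\Psi\|_2=o(1)$. ∎
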